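# Covering points in d-dimensional space by k-tours: an approximation scheme for arbitrary k on dense point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ points in $\mathbb R^d$ within distance $D$ of the origin, to be covered by tours that pass through the origin and serve at most $k$ points each. For fixed $d\ge2$ and $\epsilon>0$, and for every $k$, we find in deterministic polynomial time a cover of length at most $(1+\epsilon)\mathrm{OPT}+\epsilon Dn^{1-1/d}$. The same bound holds for unequal demands that may not be split. This gives a polynomial time approximation scheme (PTAS), for all capacities and in every fixed dimension, on dense point sets: those whose points are $\Omega(Dn^{-1/d})$ apart. It also gives one, with high probability, on independent random points with bounded densities in a unit cube containing the origin. For arbitrary point sets the additive term remains.

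## 1 Introduction

Let $V$ be a set of $n$ nodes placed in $\mathbb R^d$, and call the origin the *source*. A *$k$-tour* is a closed walk through the source that serves at most $k$ nodes. The *$k$-tour cover problem* asks for $k$-tours of minimum total length that together serve $V$. The case $k=n$ is the traveling salesman problem (TSP).

This is the unit demand case of the vehicle routing problem (VRP). In the general case, node $v$ has a demand $q_v\in(0,1]$ that must be served by a single tour, and a tour serves a total demand of at most 1. We call a feasible set of tours a *cover* and write OPT for its minimum length. Setting $q_v=1/k$ gives the $k$-tour cover problem.

Haimovich and Rinnooy Kan [HR85] found a PTAS in the plane for fixed $k$. Asano, Katoh, Tamaki and Tokuyama [AKTT96] gave another, which extends to fixed dimension, and proved APX-completeness in general metrics. They noted that Arora's method [Aro98] handles $k=\Omega(n)$, and asked about the values in between. The planar PTAS was later extended to $k=O(\log n/\log\log n)$ [AKTT97] and to $k\le 2^{\log^{c(\epsilon)}n}$ [ACL10].

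For arbitrary $k$ there are quasi-polynomial schemes [DM15, JS23], and Sitters [Sit25] achieves time $n^{O(\log\log n)}$ in the plane. The published polynomial time ratios are 2 in general metrics [ZX26] and slightly less than 2 in the plane [FGM26]. For unequal demands in the plane the ratio is $2+\epsilon$ [GMZ23].

The difficulty is already present for evenly spread points. Karp [Kar77] showed that a simple partitioning algorithm solves TSP within an additive error of $\epsilon Dn^{1-1/d}$, working in the plane. Such a partitioning does not carry over to $k\approx n^{1/d}$, where travel to and from the source costs about as much as visiting the points. For uniformly random points in the plane, tour partitioning is not asymptotically optimal [MZ21], and a ratio of about 1.55 is known [NZ24].

We prove a guarantee of Karp's kind for every capacity, every choice of demands and every fixed dimension (Theorem 2.1). It yields a PTAS whenever $\mathrm{OPT}=\Omega(Dn^{1-1/d})$, in particular on dense and on random point sets (Section 3). The exponent of the running time depends on neither $\epsilon$ nor $d$. The result falls short of a full answer to the question of [AKTT96], since for other point sets the additive term can exceed OPT.

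The main new ingredient is Lemma 2.3. Polynomially many tours may cross a cube of a quadtree, yet a *constant* number of parameters is enough to describe its boundary. In the usual portal argument the errors of the $\log n$ levels add up, which forces $(\log n)^{d-1}$ portals. We describe the tours by a potential, for which the errors of different levels are nearly orthogonal.

Several other ingredients are borrowed. The rings of Section 2.2 are from [ACL10], and the grouping of demands is from bin packing [FL81]. A reduction from tours to paths with few distinct endpoints appears in [Sit25]. The perturbation of Section 2.3 is modeled on Lipschitz truncation [AF88]. The multilevel inequalities of Section 2.4 come from multigrid theory [BPX90, Osw94], and we prove them in the form needed.

## 2 The approximation scheme

This section proves the following theorem.

**Theorem 2.1** *Let $d\ge2$ and $\epsilon>0$. Given $n$ nodes in $\mathbb R^d$ within distance $D$ of the source, with demands in $(0,1]$, a deterministic algorithm finds a cover of length at most*
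$$(1+\epsilon)\,\mathrm{OPT}+\epsilon D n^{1-1/d}.$$
*Its running time is $f(d,\epsilon)$ times a fixed polynomial in the input length.*

We take $D=1$ and let $\epsilon$ be the reciprocal of a large integer. It suffices to prove the bound with $O(\epsilon)$ in place of $\epsilon$. A *constant* may depend on $d$ and $\epsilon$, but until Section 2.3 the $O$-notation hides only $d$. We assume that $n$ exceeds a sufficiently large constant, since smaller instances can be solved by enumeration.

We use two standard facts. Both constructions take polynomial time.

* **(A)** Any $p\ge1$ points in a cube of side $a$ lie on a closed walk of length $O(ap^{1-1/d})$ [Few55].
* **(B)** For $U\subseteq V$, let $\mathrm{rad}(U)=2\sum_{v\in U}q_v|v|$. Then $\mathrm{rad}(U)\le\mathrm{OPT}(U)$. A closed walk of length $T$ through $U$ and the source yields a cover of $U$ of length at most $T+2\,\mathrm{rad}(U)$ [HR85, AG87].

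### 2.1 Overview of the algorithm

We first sort the tours into a constant number of types according to their approximate routes. Tours of one type can exchange load cheaply, so only the total load of each type matters. What remains is a problem about a constant number of flows, which together must visit all the nodes.

Next we perturb the optimal flows into bounded vector fields. We show that these fields are close to the curls of potentials that are very simple on the boundary of every quadtree cube. Dynamic programming then finds the best such potentials, together with the routes inside the smallest cubes.

### 2.2 From tours to path systems

The intermediate problem has a set of nodes with demands and a set of *types*. Type $\tau$ has a multiplicity $m_\tau\ge1$, a budget $B_\tau$, and its own set of *colors*. A color $c$ of type $\tau$ has terminals $a_c,b_c$, multiplicity $m_c=m_\tau$, and a set of *eligible* nodes.

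A *path system* consists of $m_c$ walks from $a_c$ to $b_c$ for each color $c$. It assigns each node to a walk that visits the node and for whose color the node is eligible. The *load* of a type is the total demand assigned to its colors.

**Proposition 2.1** *Let $A\ge1$ and $0<\eta<1$ be constants, and let $N\ge n^{1-1/d}$ be sufficiently large. Suppose that:*

* *there are at most $n$ nodes and at most $A$ colors, and $\sum_c m_c\le AN$;*
* *all nodes and terminals are within distance $A$ of the origin;*
* *some path system of length $\Lambda\le AN$ has loads at most $B_\tau$.*

*Then we can find a path system for all but at most $A$ of the nodes, with length at most $\Lambda+\eta N$ and loads at most $(1+\eta)B_\tau$. The time is a constant times a fixed polynomial in $N$ and the input length.*

The proposition is proved in Sections 2.3–2.5. Here we derive Theorem 2.1 from it.

**Bands.** Nodes at the source are served at no cost. For $j\ge0$, ring $j$ consists of the nodes with $\epsilon^{j+1}<|v|\le\epsilon^j$. Choose $i\in\{1,\dots,1/\epsilon\}$ so that rings $i,\ i+1/\epsilon,\ i+2/\epsilon,\dots$ contribute at most $\epsilon\,\mathrm{rad}(V)$ to rad. These rings lie within distance $\epsilon$ of the source. By (A) and (B), we can cover them separately at cost $O(\epsilon\,\mathrm{OPT}+\epsilon n^{1-1/d})$.

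The remaining rings form *bands* of at most $1/\epsilon$ consecutive rings. If $u$ and $v$ are in different bands and $u$ is the outer one, then $|v|\le\epsilon|u|$. Rerouting the edge $uv$ through the source therefore multiplies its length by $1+O(\epsilon)$. Hence the optima of the bands sum to at most $(1+O(\epsilon))\mathrm{OPT}$.

Fix a band $U$, and rescale it so that $\theta<|v|\le1$ for $v\in U$, where $\theta=\epsilon^{1/\epsilon}$. Put
$$N=\max\{n^{1-1/d},\ \mathrm{rad}(U)\}\le 2n.$$
By (A) and (B), $\mathrm{OPT}(U)=O(N)$. It suffices to cover $U$ at cost $\mathrm{OPT}(U)+O(\epsilon N)$, because the radii of the bands decrease geometrically and $\mathrm{rad}(U)\le\mathrm{OPT}(U)$.

**Types.** Take an optimal cover of $U$. Interrupt each tour by a trip to the source after every $1/\epsilon$ units of length. This costs $O(\epsilon N)$ and leaves $O(N/\theta)$ tours, each of length at most $2/\epsilon$.

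Let $\omega=\epsilon^2\theta$ and $p=\omega^{-2}$. The *anchors* are the points of $\omega^3\mathbb Z^d\cap[-1,1]^d$. A node is *large* if its demand exceeds $\omega$, and *small* otherwise.

Attach each large node to its nearest anchor. At each anchor, sort the attached nodes by decreasing demand and divide them into groups of $\lceil\omega^{3d+1}N\rceil$, the last group possibly smaller. The number of groups is bounded by a constant. We serve the first group at every anchor by individual tours, at total cost $O(\omega N)$. The *nominal demand* of any other group is its largest demand.

Cut each tour into exactly $p$ arcs of length at most $\omega$, allowing empty arcs, so that each of its large nodes is at a cut point of its own. Extend the arcs to the anchors $z_0=0,z_1,\dots,z_p=0$ nearest to the cut points. This adds $O(\omega)$ to the tour.

Replace each large node of the tour by a *slot* for the next group at the same anchor, if there is one. The nominal demand of the slot is at most the demand it replaces. Every group still to be served receives at least as many slots as it has nodes.

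The *type* $\tau$ of a tour is its sequence of anchors together with its slots. Its *free capacity* $\kappa_\tau$ is 1 minus the nominal demands of its slots. We need only consider types with
$$\kappa_\tau\ge0,\qquad |z_i-z_{i-1}|\le2d\omega,\qquad \sum_i|z_i-z_{i-1}|\le3d/\epsilon .$$
Their number $T$ is bounded by a constant. The *empty tour* of a type is the polygon through its anchors, and has length $O(1/\epsilon)$.

By adding empty tours at cost $O(\epsilon N)$, we make the number $m_\tau$ of tours of each type a multiple of $\lceil\omega N/T\rceil$. We still have $\sum_\tau m_\tau=O(N/\theta)$. There are only a constant number of such vectors $(m_\tau)$. The algorithm tries all those that provide enough slots and keeps the best cover found.

For the correct vector, give each type with $m_\tau>0$ the budget $B_\tau=m_\tau\kappa_\tau$ and $p$ colors. Its $i$th color has terminals $z_{i-1},z_i$, and the eligible nodes are the small nodes within $2d\omega$ of $z_{i-1}$. The arcs form a path system for the small nodes that respects the budgets and has length at most $\mathrm{OPT}(U)+O(\epsilon N)$. Apply Proposition 2.1 with $\eta=\omega$ and a suitable constant $A$.

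**Balancing the loads.** For each type, join the computed walks into $m_\tau$ tours and add $\lceil\omega m_\tau\rceil$ empty tours. We obtain $m'$ tours with total load at most $m'\kappa_\tau$. Represent each arc by the list of nodes it serves, and for the moment allow demands to be split.

Suppose a tour $P$ has load above $\kappa_\tau$. Then another tour $P'$ has load below $\kappa_\tau$. Let $P_i$ consist of the first $i$ arcs of $P'$ followed by the last $p-i$ arcs of $P$. Since $P_0=P$ and $P_p=P'$, there is an $i$ with
$$\mathrm{load}(P_{i-1})>\kappa_\tau\ge\mathrm{load}(P_i).$$
The $i$th arc of $P$ then carries more than $\kappa_\tau-\mathrm{load}(P_i)$. Move a final portion of this arc to the end of the $i$th arc of $P_i$, so that $P_i$ has load exactly $\kappa_\tau$. This splits at most one node. It costs $O(\omega)$, because all the points involved are within $2d\omega$ of $z_{i-1}$.

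The arcs not used by $P_i$ form another tour of type $\tau$. Set $P_i$ aside and repeat. After at most $m'$ steps, no tour has load above $\kappa_\tau$.

Now remove the at most $m'$ split nodes. Serve them by $\lceil\omega m'\rceil$ further empty tours, whose slots stay unused. Each takes at most $1/\omega$ of these nodes, by detours of length $O(\omega)$. Finally, put the large nodes into slots, and serve the at most $A$ omitted nodes individually.

The result is a cover. These last steps cost $O(\omega/\epsilon)\sum_\tau m_\tau$ plus a constant, which is $O(\epsilon N)$. This proves Theorem 2.1, given the proposition.

### 2.3 Perturbing the paths

From now on the $O$-notation may depend on $d$ and $A$. Let $\delta$ be a sufficiently small constant power of $1/2$. We will obtain length $\Lambda+O(\delta N)$, which proves the proposition for small enough $\delta$.

Shrink the instance by the factor $10A$ and place it in the unit torus $\mathbb R^d/\mathbb Z^d$. Distances between nodes and terminals are the same in the torus as in $\mathbb R^d$. Thus a path system in the torus can be shortcut to one in $\mathbb R^d$.

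Let $\ell=N^{-1/(d-1)}$, so that $n\ell\le N$. Move each node to the nearest point of a lattice of mesh at most $\delta\ell$ and at least $\delta\ell/2$. Doing and undoing this costs $O(\delta N)$.

Choose $h=2^{-L}$ with $\delta^{-2}\ell\le h<2\delta^{-2}\ell$. Then $L=\Theta(\log N)$ and $h^{-d}\le N^2$. Divide the torus into half-open cubes of side $h$, called *leaves*. The grid is translated by $t_0(1,\dots,1)$, where the *offset* $t_0$ is one of the $\delta^{-2}$ multiples of $\delta^2h$ in $[0,h)$.

The *portals* are the vertices of the refinement of this grid with mesh $\delta h$. By (A), all portals and terminals lie on one closed walk of length
$$O\big((\delta h)^{1-d}\big)=O(\delta N).\tag{1}$$

**Walks as fields.** We regard a directed walk as a vector measure, namely its unit tangent times arc length. For a vector measure or vector field $Y$, define
$$(\partial Y)(\varphi)=\int\nabla\varphi\cdot dY$$
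on smooth functions $\varphi$. A walk from $x$ to $y$ has $\partial Y=[y]-[x]$, where $[x]$ is the unit mass at $x$. The condition $\partial Y=0$ says that $Y$ is divergence-free.

Put $\|\rho\|=\sup\{\rho(\varphi):|\nabla\varphi|\le1\}$. By duality, if $\rho$ is a signed measure of total mass zero, then $\|\rho\|$ is the minimum cost of transporting its negative part to its positive part. Clearly $\|\partial Y\|\le\|Y\|_1$, where $\|Y\|_1$ is the total variation.

For each color $c$, let the *return field* $R_c$ be $m_c$ times the average of the directed segment from $b_c+y$ to $a_c+y$, over uniform $y\in[0,\delta]^d$. Then
$$\big\|m_c([b_c]-[a_c])+\partial R_c\big\|=O(\delta N).\tag{2}$$

A *local choice* $X$ gives, for each leaf $Q$ and color $c$, a set $X_{Q,c}$ of directed walks in the closure of $Q$ that begin and end at portals. A node in $Q$ may use color $c$ if it is eligible for $c$ and is visited by $X_{Q,c}$. The choice is *$\lambda$-feasible* if the demands can be distributed fractionally among the colors they may use, so that each type $\tau$ receives at most $\lambda B_\tau$.

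For fields $Y=(Y_c)$, define
$$\mathrm{val}(X,Y)=\sum_{Q}\sum_c\Big(\mathrm{len}(X_{Q,c})+\big\|\partial\big(1_Q(Y_c-R_c)\big)-\partial X_{Q,c}\big\|\Big).$$
Replacing $Y$ by $Y'$ changes this value by at most $\sum_c\|Y_c-Y'_c\|_1$.

**Lemma 2.1** *Suppose that $X$ is $\lambda$-feasible and $\partial Y_c=0$ for all $c$. From $X$ we can construct in polynomial time a path system for all but at most $A$ nodes, with loads at most $\lambda B_\tau$ and length at most $\mathrm{val}(X,Y)+O(\delta N)$.*

**Proof:** Fix a color $c$. We have $\sum_Q\partial(1_Q(Y_c-R_c))=-\partial R_c$. By (2) and the triangle inequality, the norm of the integral measure
$$m_c([b_c]-[a_c])-\sum_Q\partial X_{Q,c}$$
exceeds the sum of the norm terms of color $c$ in val by at most $O(\delta N)$. An integral optimal solution of the transportation problem realizes this norm by directed segments between portals and terminals.

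Add these segments and the closed walk of (1) to the walks $X_{Q,c}$. The resulting directed multigraph is connected, and becomes Eulerian when $m_c$ arcs from $b_c$ to $a_c$ are added. It therefore decomposes into $m_c$ walks from $a_c$ to $b_c$.

Next, cancel cycles in the bipartite support of the fractional distribution, keeping the load of every color fixed. The support becomes a forest, so at most $A$ nodes use more than one color. We omit those nodes. ∎

The next lemma replaces the given path system by bounded fields. The paths may be heavily concentrated, but only in a region of small volume. There we spread them out and visit the nodes separately.

**Lemma 2.2** *There are an offset, a 1-feasible local choice $X$, and smooth fields $F_c$ of mean zero such that*
$$\partial F_c=0,\qquad |F_c|\le M,\qquad |\nabla F_c|\le M/h,\qquad \mathrm{val}(X,F)\le\Lambda+O(\delta N),$$
*where $M=O(\delta^{-2d-2}N)$.*

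**Proof:** *The offset.* We may assume that the walks of the given system consist of at most $n+\sum_c m_c=O(N/\ell)$ segments. On average over the offsets, a segment of length $x$ crosses at most $d(\delta^2+x/h)$ grid hyperplanes. Also, any point is within $4\delta h$ of a grid hyperplane for an $O(\delta)$ fraction of the offsets. So we can fix an offset for which:

1. the leaves cut the walks into $O(N/h)$ pieces;
2. the walks have total length $O(\delta N)$ within $4\delta h$ of the grid hyperplanes.

*Good and bad leaves.* Close each walk of color $c$ by the segments
$$b_c\to b_c+y\to a_c+y\to a_c .$$
Let $\mu$ be the total arc length measure of these closed curves, averaged over $y\in[0,\delta]^d$. Its mass is $O(N)$.

Put $K=\delta^{-d-1}$. A leaf is *good* if, for every $t\ge h$, the cube of half-side $t$ with the same center has $\mu$-measure at most $KNt^d$. Otherwise it is *bad*. By the Vitali covering lemma, the bad leaves have total volume $O(1/K)$.

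In a good leaf, let $X_{Q,c}$ consist of the pieces of the original walks of color $c$, with their ends joined to the nearest portals. By property 1, the joining costs $O(\delta N)$ in all.

In a bad leaf, let $X_{Q,c}$ be a closed walk through a portal and the nodes of $Q$ assigned to color $c$, if there are any. Write $n_Q$ for the number of nodes in $Q$. By (A) and Hölder's inequality, these walks have total length
$$O\Big(\sum_{Q\text{ bad}}h\,n_Q^{1-1/d}\Big)=O\big(K^{-1/d}n^{1-1/d}\big)=O(\delta N).$$
The original assignment shows that $X$ is 1-feasible.

*The fields.* Let $g(x)$ be $h$ plus the distance from $x$ to the union of the good leaves. Let $\xi$ be uniform in the unit ball. Let $\zeta$ be independent of $\xi$, with a fixed smooth density supported in the unit ball. The random map
$$\Psi(x)=x+\delta g(x)\xi+\delta h\zeta$$
is $(1+\delta)$-Lipschitz, and on the good leaves it is a translation.

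Let $F_c$ be the expected sum of the images under $\Psi$ of the closed curves of color $c$. The images are closed and contractible. Hence $\partial F_c=0$ and $F_c$ has mean zero.

To bound $F_c$, first omit $\zeta$. A point $x$ contributes to the density at $z$ only if $|x-z|\le\delta g(x)$, and it then contributes $O((\delta g(x))^{-d})$ per unit of $\mu$. For such $x$ we have $g(z)/2\le g(x)\le2g(z)$. Moreover, $x$ lies in the cube of half-side $2g(z)$ about the center of a good leaf nearest to $z$. That cube has measure at most $KN(2g(z))^d$, so the density is $O(KN\delta^{-d})$.

Including $\zeta$ convolves the field with a smooth kernel of radius $\delta h$. This gives the bounds on $F_c$ and $\nabla F_c$.

*The value.* We follow the parts of the closed curves through $\Psi$.

The two short connecting segments contribute total variation $O(\delta N)$.

The averaged return segments have density $O(N\delta^{-d})$, so their mass in bad leaves is $O(\delta N)$. On good leaves $\Psi$ translates by at most $2\delta h$. Such a translation changes the distribution of $y$ by $O(h)$ in total variation, and so changes $R_c$ by $O(hN)$. Thus the return segments contribute $R_c$, up to an error of total variation $O(\delta N)$.

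It remains to consider the original walks. Let $F_{Q,c}$ be the contribution of their pieces in a good leaf $Q$, and let $F^*_c$ be the contribution of their pieces in all bad leaves. If $x$ or $\Psi(x)$ lies in a good leaf, then $g(x)\le h+2\delta g(x)$, and hence $|\Psi(x)-x|\le4\delta h$. By property 2, the mass that $\Psi$ carries into or out of good leaves is $O(\delta N)$.

We conclude that, up to errors whose total variations sum to $O(\delta N)$,
$$1_Q(F_c-R_c)=\begin{cases}F_{Q,c}&\text{if $Q$ is good,}\\ 1_QF^*_c&\text{if $Q$ is bad.}\end{cases}$$

In a good leaf, $\|\partial F_{Q,c}-\partial X_{Q,c}\|$ is $O(\delta h)$ per piece. By property 1, these terms sum to $O(\delta N)$. In a bad leaf $\partial X_{Q,c}=0$, and the terms $\|\partial(1_QF^*_c)\|$ sum to at most $\sum_c\|F^*_c\|_1$. This is at most $1+\delta$ times the length of the original walks in bad leaves. Adding the length of $X$ gives $\Lambda+O(\delta N)$. ∎

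### 2.4 A characterization lemma

A *shift* is a vector $t\in(h\mathbb Z)^d/\mathbb Z^d$. For $j\ge0$, the *walls* of level $j$ are the hyperplanes $x_\alpha\in t_0+t_\alpha+2^{-j}\mathbb Z$. The cubes of levels $0,\dots,L$ form a quadtree whose leaves are those defined above. Let $\mathcal V_j$ be the space of continuous functions on the torus that are multilinear on every cube of level $j$. Such a function is determined by its values at the vertices of level $j$.

Fix an integer $r$, and put $\gamma_i=2^{-i}N/L$. A function is *admissible* if it is the last member of a sequence $v_0,\dots,v_L$ with the following properties.

* **(a)** $v_i\in\mathcal V_{i+2r}$, and its vertex values are multiples of $\gamma_i$.
* **(b)** $|\nabla v_i|\le NL^3$.
* **(c)** At every vertex of level $i+1+2r$ that lies on a wall of level $i$, the value of $v_{i+1}$ is that of $v_i$ rounded down to a multiple of $\gamma_{i+1}$.

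By (c), once $v_i$ is known, the functions inside different cubes of level $i$ can be refined independently.

A *potential* is a family $u=(u_{\alpha\beta})_{1\le\alpha,\beta\le d}$ of Lipschitz functions with $u_{\alpha\beta}=-u_{\beta\alpha}$. Its curl is the field
$$(\operatorname{curl}u)_\alpha=\sum_\beta\nabla_\beta u_{\alpha\beta},$$
where $\nabla_\beta$ is the partial derivative. By antisymmetry, $\partial\operatorname{curl}u=0$. A potential is admissible if its components with $\alpha<\beta$ are.

**Lemma 2.3** *There is a constant $r$ with the following property. For the fields of Lemma 2.2, there are a shift and admissible potentials $v^c$ such that*
$$\sum_c\|F_c-\operatorname{curl}v^c\|_1=O(\delta N).$$

**Proof:** *Potentials.* Since $F_c$ has mean zero, the equation $\Delta H=F_c$ has a solution on the torus. Its divergence is harmonic with mean zero, and so vanishes. Therefore
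$$u_{\alpha\beta}=\nabla_\beta H_\alpha-\nabla_\alpha H_\beta$$
defines a potential with curl $F_c$. Let $u$ be one of its components. Plancherel's identity gives
$$\|\nabla u\|_2=O(M),\qquad\|\nabla^2u\|_2=O(M/h).$$
Also, $u$ is the convolution of $F_c$ with a kernel formed from first derivatives of the Green function. This kernel has size $O(|x|^{1-d})$ and gradient $O(|x|^{-d})$. It follows that, for $j\ge1$,
$$|u(x)-u(x')|=O(Mj2^{-j})\quad\text{when }|x-x'|=O(2^{-j}).\tag{3}$$

*Decomposition into levels.* Let $P_ju\in\mathcal V_j$ take at each vertex the average of $u$ over the cube of side $2^{-j}$ centered there. The operator $P_j$ is local, is bounded in $L^2$, and locally reproduces affine functions. So $\|u-P_ju\|_2$ is $O(\|u\|_2)$. By two applications of the Poincaré inequality on a neighborhood of each cube, it is also $O(4^{-j}\|\nabla^2u\|_2)$.

Apply the first bound to the frequencies of $u$ above $2^j$ and the second to the rest. This gives
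$$\|u-P_ju\|_2^2=O\Big(\sum_{|\nu|>2^j}|\hat u(\nu)|^2+16^{-j}\sum_{|\nu|\le2^j}|\nu|^4|\hat u(\nu)|^2\Big).$$
Put $w_j=P_ju-P_{j-1}u\in\mathcal V_j$. Multiplying by $4^j$ and summing, we obtain for every shift
$$\sum_{j\ge1}4^j\|w_j\|_2^2=O(M^2),\qquad\sum_{j>L+r}4^j\|w_j\|_2^2=O(4^{-r}M^2).\tag{4}$$
The second estimate uses $\|\nabla^2u\|_2=O(2^LM)$. By (3), we also have $|w_j|=O(Mj2^{-j})$ everywhere.

*Near orthogonality.* Any functions $e_j\in\mathcal V_j$ satisfy
$$\Big\|\nabla\sum_je_j\Big\|_2^2=O\Big(\sum_j4^j\|e_j\|_2^2\Big).\tag{5}$$
It suffices to prove this on each line parallel to an axis, where $e_j$ is piecewise linear with mesh $2^{-j}$.

Let $i\le j$, and let $I_ie_j$ interpolate $e_j$ linearly between the points of level $i$. Since $e_i'$ is constant between these points, $\int e_i'e_j'=\int e_i'(I_ie_j)'$. The squares of the vertex values of $e_j$ sum to $O(2^j\|e_j\|_2^2)$. Hence $\|(I_ie_j)'\|_2^2=O(2^{i+j}\|e_j\|_2^2)$, and
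$$\Big|\int e_i'e_j'\Big|=O\big(2^{-(j-i)/2}\big)\cdot2^i\|e_i\|_2\cdot2^j\|e_j\|_2 .$$
Summing over $i\le j$ and using $2xy\le x^2+y^2$ proves (5).

*Removing detail from the walls.* For $2r<j\le L+r$, obtain $\tilde w_j$ from $w_j$ by setting its vertex values to zero on the walls of level $j-2r-1$. For $j>L+r$, put $\tilde w_j=0$.

Choose the shift uniformly at random, and let $2r<j\le L+r$. The grid of level $j'=\min\{j-1,L\}$ determines $w_j$. Given that grid, each of its walls is a wall of level $j-2r-1$ with probability $2^{j-2r-1-j'}\le2^{-r}$. So each vertex value is erased with probability at most $d2^{-r}$.

On $\mathcal V_j$, the squared $L^2$ norm is comparable to $2^{-jd}$ times the sum of the squared vertex values. Therefore (4) gives
$$\mathbb E\sum_{j>2r}4^j\|w_j-\tilde w_j\|_2^2=O(2^{-r}M^2).\tag{6}$$

Let $v_0$ be $P_{2r}u$ with its vertex values rounded down to multiples of $\gamma_0$. Let $v_{i+1}$ be $v_i+\tilde w_{i+1+2r}$ with its vertex values rounded down to multiples of $\gamma_{i+1}$. Properties (a) and (c) hold by construction.

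Each $w_j$ and $\tilde w_j$ has gradient $O(Mj)$, and each rounding error has gradient $O(4^rN/L)$. Hence $|\nabla v_i|=O(ML^2+4^rN)$. This gives (b) when $N$ is large.

The difference $u-v_L$ is $\sum_{j>2r}(w_j-\tilde w_j)$ plus the rounding errors. The $i$th rounding error lies in $\mathcal V_{i+2r}$ and is bounded by $\gamma_i$. By (5) and (6),
$$\mathbb E\|\nabla(u-v_L)\|_2^2=O\big(2^{-r}M^2+16^rN^2/L\big).$$
Since $M/N$ is a constant, we can choose a constant $r$ with $2^{-r}M^2\le\delta^2N^2$. The second term is at most $\delta^2N^2$ when $N$ is large.

Sum over the $O(1)$ colors and components, and fix a shift that does at least as well as the average. On the unit torus the $L^1$ norm is at most the $L^2$ norm, so the lemma follows. ∎

**Remark** Bounding the levels in (6) separately would lose a factor of $\sqrt L$, and $r$ would have to grow with $n$. Inequality (5) is what keeps the description of a boundary constant in size.

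### 2.5 Dynamic programming

By Lemmas 2.2 and 2.3, for some offset and shift there are a 1-feasible $X$ and admissible potentials $v=(v^c)$ with
$$\mathrm{val}(X,\operatorname{curl}v)\le\Lambda+O(\delta N).\tag{7}$$
We try every offset and shift. Let $S$ be the set of numbers $(1+L^{-2})^jh^d/L$, for integers $j\ge0$, that are at most 2. It has $O(L^3)$ members.

An *interface* of a cube $Q$ of level $i$ has two parts.

1. For each color and each component of its potential, the restriction of $v_i$ to the closure of $Q$, up to adding a multiple of $\gamma_i$.
2. For each type, a number $\lambda_\tau\in S$. It requires the nodes of $Q$ to give type $\tau$ a load of at most $\lambda_\tau B_\tau$.

Adding a multiple of $\gamma_i$ commutes with all later rounding and does not change the curl, so nothing is lost in part 1. Each function has $(4^r+1)^d$ vertex values on $Q$. By (a) and (b), each has $O(L^4)$ possibilities relative to the value at a corner. The number of interfaces is thus a constant power of $L$, which is at most a constant times $N$.

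For every cube and interface, we compute the least contribution of the leaves of that cube to val.

*Leaves.* The interface determines $\operatorname{curl}v^c$ on $Q$. The nodes of $Q$ occupy a constant number of locations, and $Q$ has a constant number of portals. We may shortcut each walk so that it passes through distinct node locations between its two portals. We may also delete a walk whose locations are all visited by other walks of its color, since this raises the norm term by at most the length saved. This leaves a constant number of local choices in $Q$.

For each choice, a maximum flow computation tests the load bounds. The norm terms involve explicit measures of total variation at most $NL^{O(1)}h^{d-1}$. Moving them to a grid of mesh $h/L^{O(1)}$ and solving a transportation problem evaluates them to within $\delta Nh^d$. Over all leaves, these errors sum to $O(\delta N)$.

*Other cubes.* Enumerate the functions $v_{i+1}$ on $Q$ that satisfy (a)–(c). Enumerate also the load vectors of the $2^d$ children whose sum is at most the load vector of $Q$. Take the least sum of the children's entries. The number of cases is again a constant power of $L$.

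*The root.* Accept the interfaces whose functions agree on opposite faces and which have $\lambda_\tau\le1+\eta$ for all $\tau$. Choose the best one and trace back the computation.

If two cubes agree on $v_i$ along a common face, then by (c) they also agree on $v_{i+1}$ there. So the computation yields continuous potentials on the whole torus, together with a $(1+\eta)$-feasible local choice.

Conversely, the solution in (7) is among those considered. To see this, round its loads up to members of $S$ from the leaves to the root. At the root this gives at most
$$(1+L^{-2})^{L+1}(1+1/L)\le1+\eta .$$
Hence the solution found has value at most $\Lambda+O(\delta N)$, and Lemma 2.1 turns it into the required path system.

There are $O(N^2)$ cubes, at most $N^2$ shifts, and a constant number of offsets. The total time is a constant times a fixed polynomial. This proves Proposition 2.1, and with it Theorem 2.1. ∎

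## 3 Dense and random point sets: a PTAS

For the $k$-tour cover problem, the position of the source can be removed from the error term.

**Theorem 3.1** *For the $k$-tour cover problem, Theorem 2.1 holds for every position of the source with $D$ replaced by the diameter $D_0$ of $V$.*

**Proof:** Let $\rho$ be the distance from the source to the nearest node. If $\rho<D_0/\epsilon$, then $D\le2D_0/\epsilon$, and we apply Theorem 2.1 with accuracy $\epsilon^2/2$.

Otherwise, suppose an optimal cover has $m\ge\lceil n/k\rceil$ tours, and that its edges between nodes have total length $T$. Then $\mathrm{OPT}\ge2m\rho+T$, and $V$ has a traveling salesman tour of length at most $T+mD_0$.

Approximate that tour by Theorem 2.1,, placing the source at a node and giving every node demand $1/n$. Cut the result into $\lceil n/k\rceil$ paths of at most $k$ nodes, and join their ends to the true source. For $\epsilon\le1$, the total length is at most
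$$(1+\epsilon)(T+mD_0)+\epsilon D_0n^{1-1/d}+2m(\rho+D_0)\le(1+2\epsilon)\mathrm{OPT}+\epsilon D_0n^{1-1/d}.$$
Halving $\epsilon$ completes the proof. ∎

Call a set of $n$ points *$\Phi$-dense* if the ratio of its largest to its smallest distance is at most $\Phi n^{1/d}$. For example, any subset containing a constant fraction of a cubic grid is dense with constant $\Phi$.

**Theorem 3.2** *Fix $d\ge2$ and $\Phi\ge1$.*

1. *The $k$-tour cover problem, with $k$ part of the input and an arbitrary source, has a PTAS on $\Phi$-dense sets in $\mathbb R^d$.*
2. *VRP with arbitrary unsplittable demands has a PTAS when the nodes and the source together form a $\Phi$-dense set.*
3. *Let the source lie in a unit cube. Let the nodes be placed in that cube independently, with possibly different densities bounded by $\Phi$. For every fixed $\epsilon>0$, a polynomial time algorithm is a $(1+\epsilon)$-approximation with probability at least $1-e^{-n/8}$, simultaneously for all choices of demands.*

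**Proof:** By Theorems 2.1 and 3.1, it suffices to show that OPT is at least a constant times $D_0n^{1-1/d}$ in case 1, and a constant times $Dn^{1-1/d}$ in the other cases. We may assume that $n$ is large.

In cases 1 and 2, OPT is at least $n-1$ times the smallest distance, which gives the bound.

In case 3, tile space by cubes of side $a=(2\Phi n)^{-1/d}$ and reveal the nodes one at a time. Each falls in a previously empty cube with conditional probability at least $1/2$. By Hoeffding's inequality, at least $n/4$ cubes are occupied with probability at least $1-e^{-n/8}$. Selecting cubes by the parities of their coordinates then gives at least $n/2^{d+2}$ nodes at pairwise distance at least $a$. Hence $\mathrm{OPT}\ge(n/2^{d+2}-1)a$, while $D\le\sqrt d$. ∎

## 4 Open problems

For unequal demands, some additive term is unavoidable in Theorem 2.1 unless P = NP. When all nodes coincide the problem is bin packing, which admits no ratio below $3/2$.

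This argument does not apply to unit demands, and we have not settled whether the $k$-tour cover problem has a PTAS for all point sets in every fixed dimension. Lemma 2.3 measures errors against volume, and the perturbation of Section 2.3 bounds the flows relative to $n^{1-1/d}$ rather than OPT. A set that is sparse at many scales would require a version of the lemma adapted to that set.

It would also be useful to reduce the factor $f(d,\epsilon)$, which the enumeration of types makes very large.
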